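\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Large deviations under proportional fairness:\\ a short proof and the optimal error exponent\\ for Markovian networks with convex capacity sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markovian bandwidth-sharing networks whose capacity set is compact and convex and contains the load in its interior. We give a short proof of the theorem of Jonckheere and L\'opez that proportional fairness and its reversible modification have the same stationary large deviations. The logarithms of the two stationary measures differ by $O(\sqrt{|x|}\log|x|)$ at a state $x$, uniformly up to the boundary. This slightly improves the stated general bound, and the proof only applies the generator to two explicit families of test functions. The original theorem also claims that the ratio of the two measures is bounded along interior rays. We show that this claim is false: for one convex capacity set with three classes, the exponent $1/2$ cannot be lowered even on such a ray.
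\end{abstract}

\section{Introduction}

In a bandwidth-sharing network \cite{MR}, flows of $N$ classes arrive at random, divide the available capacity among themselves, and leave once they are served. With Poisson arrivals and exponential sizes, the numbers of flows in progress form a Markov process $X$ on $\Z_+^N$ with rates
\[
q(x,x+e_i)=\lambda_i,\qquad q(x,x-e_i)=\phi_i(x).
\]
The service rates are constrained by a capacity set $\C\subset\R_+^N$. We take all mean sizes equal to one, which amounts to rescaling the coordinates of $\C$.

The \emph{proportional fair} allocation (PF) takes for $\phi(x)$ a maximizer in
\[
P(x)=\max_{\eta\in\C}\sum_{i=1}^N x_i\log\eta_i ,
\]
with $\phi_i(x)$ set to $0$ when $x_i=0$. No formula is known for its stationary distribution $\pi^{PF}$ in general. Massouli\'e \cite{Mas} introduced the \emph{modified} allocation (mPF), whose rates are $\exp(P(x)-P(x-e_i))$ for $x_i>0$. It is reversible, and detailed balance gives
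\begin{equation}\label{eq:mpf}
\pi^{mPF}(x)=Z^{-1}e^{-V(x)},\qquad V(x)=P(x)-\sum_{i=1}^N x_i\log\lambda_i .
\end{equation}
He showed that balanced fairness \cite{BP} also has rate function $V$, and conjectured the same for PF.

The conjecture is the subject of the main theorem of Jonckheere and L\'opez \cite[Theorem~1]{JL}, which makes two assertions:
\begin{enumerate}
\item[(a)] $\frac1n\log\big(\pi^{PF}(nx)/\pi^{mPF}(nx)\big)\le O(n^{-1/2+\epsilon})$ for every $x\in\Z_+^N$ and $\epsilon>0$;
\item[(b)] the bound improves to $O(n^{-1})$ if all coordinates of $x$ are positive.
\end{enumerate}
Their argument is the only earlier one we know for general capacity sets. It combines geometric ergodicity of both processes, a change of measure on paths, a decomposition into excursions and H\"older estimates, with a separate analysis when $x$ is on the boundary.

We prove (a) in a stronger form, two-sided and uniform in the direction.

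\begin{theorem}\label{th:main}
Let $\C\subset\R_+^N$ be compact and convex, with $\lambda$ in its interior. There is a constant $K=K(\C,\lambda)$ such that
\[
\Big|\log\frac{\pi^{PF}(x)}{\pi^{mPF}(x)}\Big|\le K\sqrt{|x|}\,\log|x|
\qquad\text{for all }x\in\Z_+^N\text{ with }|x|=\sum_i x_i\ge2 .
\]
In particular, $\frac1n\log\big(\pi^{PF}(nx)/\pi^{mPF}(nx)\big)=O(n^{-1/2}\log n)$ for every $x\in\Z_+^N$.
\end{theorem}

We do not prove (b), because it is false. Over the class of convex capacity sets, the exponent in (a) is optimal even for positive $x$.

\begin{theorem}\label{th:sharp}
There is a compact convex set $\C\subset\R_+^3$, closed under decreasing coordinates and with $\lambda=(1,1,1)$ in its interior, such that for $x=(1,12,4)$,
\[
\frac1n\log\frac{\pi^{PF}(nx)}{\pi^{mPF}(nx)}\ge n^{-1/2-o(1)}
\]
along a sequence of integers $n\to\infty$.
\end{theorem}

The difficulty in Theorem~\ref{th:main} is that $\phi$ can be discontinuous, and $\nabla V$ unbounded, at the boundary of the orthant. We avoid it by smoothing. For the upper bound we smooth $V$ and obtain a Lyapunov function. For the lower bound we smooth $\pi^{PF}$ and apply a maximum principle. Both smoothings are chosen so that a single inequality, valid at every state, eliminates $\phi$ from the computation. The mPF process enters only through \eqref{eq:mpf}. No mixing estimate, change of measure or special treatment of the boundary is needed.

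The general techniques are classical. Massouli\'e \cite{Mas} used $V$ as a Lyapunov function for the fluid model, and the optimality of the allocation is likewise the basis of the stability proof in \cite{BM}. For stationary bounds from drift inequalities, see \cite{MT,GZ}. Our smoothing of $V$ is a variant of Moreau's regularization \cite{Mor}. The maximum principle imitates comparison arguments for viscosity solutions, which were applied to queues in \cite{DIS}. The mechanism behind Theorem~\ref{th:sharp} is that of an adiabatic stochastic pump \cite{SN}.

Section~\ref{sec:prop} records the properties of PF that we use. Theorem~\ref{th:main} is proved in Section~\ref{sec:ld}. Section~\ref{sec:sharp} constructs the counterexample and is not needed for that proof.

\section{Properties of the proportional fair allocation}\label{sec:prop}

\paragraph{Notations.}
We write $|\cdot|$ for the $\ell_1$-norm and $\ip{\cdot}{\cdot}$ for the scalar product. Products, quotients, functions and inequalities of vectors are taken coordinatewise. The letter $K$ denotes positive constants that depend only on the network and may change from one occurrence to the next. We put $\pi=\pi^{PF}$ and denote the generator of $X$ by
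\[
Qf(x)=\sum_i\Big[\lambda_i\big(f(x+e_i)-f(x)\big)+\phi_i(x)\big(f(x-e_i)-f(x)\big)\Big].
\]
For a vector $\eta>0$ we always write
\[
\theta=\log(\eta/\lambda),\qquad D(\eta)=\sum_i(\eta_i-\lambda_i-\lambda_i\theta_i)\ge0 .
\]

Adding to $\C$ all nonnegative vectors lying below one of its points changes neither $P$ nor $\phi$. We therefore assume that $\C$ is closed under decreasing coordinates. Fix $\alpha>0$ with $e^{2\alpha}\lambda\in\C$. Then $2\alpha|x|\le V(x)\le K|x|$, so $Z<\infty$ in \eqref{eq:mpf}.

\paragraph{A monotonicity inequality.}
Suppose that a smooth function has a local maximum over $\C$ at a point $\eta>0$, and write its gradient there as $y/\eta$. Since $\C$ is convex,
\begin{equation}\label{eq:foc}
\ip{y}{\zeta/\eta-1}\le0\qquad\text{for all }\zeta\in\C .
\end{equation}

\begin{lemma}\label{lem:mono}
If $0<\eta\in\C$ and $y\in\R^N$ satisfy \eqref{eq:foc}, then
\[
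\ip{x-y}{\phi(x)/\eta-1}\ge0\qquad\text{for all }x\in\Z_+^N .
\]
\end{lemma}

\begin{proof}
By optimality of $\phi(x)$, we have $\ip{x}{\phi(x)/\eta-1}\ge\sum_{i:\,x_i>0}x_i\log(\phi_i(x)/\eta_i)\ge0$. Subtract \eqref{eq:foc} with $\zeta=\phi(x)$.
\end{proof}

The first-order condition for the PF problem itself, tested at $\lambda$, reads $\sum_{i:\,x_i>0}x_i\lambda_i/\phi_i(x)\le|x|$. Hence
\begin{equation}\label{eq:rates}
\lambda_i\,x_i/|x|\le\phi_i(x)\le K\qquad(x\neq0).
\end{equation}

\section{Large deviations of the stationary measure}\label{sec:ld}

Throughout this section $\kappa\ge1$ is a smoothing parameter. Constants do not depend on it.

\subsection{The upper bound: smoothing the rate function}

For $x\in\Z_+^N$ define
\[
V_\kappa(x)=\max_{0<\eta\in\C}\big\{\ip{x}{\theta}-\kappa D(\eta)\big\}.
\]
The maximum is attained, since the objective tends to $-\infty$ when some $\eta_i\to0$. Clearly $0\le V_\kappa\le V$.

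\begin{proposition}\label{prop:up}
The process $X$ is positive recurrent. For all large $\kappa$ and all $x\in\Z_+^N$,
\[
\log\pi(x)\le K\kappa-(1-K/\kappa)V_\kappa(x).
\]
\end{proposition}

\begin{proof}
Fix $x$, let $\eta$ be a maximizer for $V_\kappa(x)$, and put $a=x+\kappa\lambda$. Then \eqref{eq:foc} holds with $y=a-\kappa\eta$.

\emph{First step: the increments of $V_\kappa$.} This estimate is the analogue of \cite[Lemma~9]{Mas}. Suppose $x\pm e_i\in\Z_+^N$, let $\zeta$ be a maximizer at that state, and put $r=\zeta/\eta$. Using \eqref{eq:foc} and then $\log r_j\le r_j-1$,
\begin{align*}
V_\kappa(x\pm e_i)-V_\kappa(x)\mp\theta_i
&=\pm\log r_i+\ip{a}{\log r}-\kappa\ip{\eta}{r-1}\\
&\le\pm\log r_i+\ip{a}{\log r-r+1}\\
&\le(a_i\pm1)\log r_i-a_i(r_i-1).
\end{align*}
The last expression is largest at $r_i=1\pm1/a_i$, where it is at most $1/a_i$. Therefore
\begin{equation}\label{eq:incr}
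V_\kappa(x\pm e_i)-V_\kappa(x)\le\pm\theta_i+K/\kappa .
\end{equation}

\emph{Second step: the drift.} For $0\le\beta\le1$ let
\[
H(\beta)=\ip{\lambda}{e^{\beta\theta}-1}+\ip{\phi(x)}{e^{-\beta\theta}-1}.
\]
Since $x-y=\kappa(\eta-\lambda)$, Lemma~\ref{lem:mono} gives $H(1)=\ip{\eta-\lambda}{1-\phi(x)/\eta}\le0$. We also have $e^{\beta t}-1\le\beta(e^t-1)-\frac12\beta(1-\beta)t_+^2$, by convexity for $t\le0$ and by the power series for $t\ge0$. Hence
\[
H(\beta)\le-\tfrac12\beta(1-\beta)\sum_i\lambda_i(\theta_i)_+^2\le0 .
\]
Put $f=e^{\beta V_\kappa}$. As the rates are bounded, \eqref{eq:incr} gives
\[
Qf(x)/f(x)\le e^{K/\kappa}H(\beta)+K/\kappa\le H(\beta)+K/\kappa .
\]
Testing $e^{2\alpha}\lambda$ in the definition of $V_\kappa$ shows that $\ip{x}{\theta}\ge V_\kappa(x)\ge2\alpha|x|-K\kappa$. So $\max_i\theta_i\ge\alpha$ outside a set of the form $\{|x|\le K\kappa\}$. Take $\beta=1-B/\kappa$, where $B$ is a large constant and $\kappa\ge2B$. Then $Qf\le-f/\kappa$ outside that set, while $f\le e^{K\kappa}$ on it. Foster's criterion gives positive recurrence, and
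\[
Qf\le-f/\kappa+e^{K\kappa}\quad\text{everywhere}.
\]
Dynkin's formula, localized on finite sets, now yields $\E_0\int_0^tf(X(s))\,ds\le\kappa f(0)+\kappa te^{K\kappa}$. Dividing by $t$ and letting $t\to\infty$, we get $\pi(x)f(x)\le\kappa e^{K\kappa}$.
\end{proof}

\subsection{The lower bound: smoothing the stationary measure}

For $m\in\R^N$ define
\[
f_m(x)=\exp\Big(-\sum_i\frac{(x_i+\frac12-m_i)^2}{2\kappa\lambda_i}\Big),\qquad
U(m)=-\log\sum_x\pi(x)f_m(x).
\]
The function $U$ is smooth. Its gradient is the mean of $p(x)=(m-x-\frac12)/(\kappa\lambda)$ under the probability measure proportional to $\pi f_m$. From this, and from the term $x=0$ of the sum,
\begin{equation}\label{eq:apriori}
\partial_iU(m)<\frac{m_i}{\kappa\lambda_i},\qquad U(m)\le K+\frac{K|m|^2}{\kappa}.
\end{equation}

\begin{lemma}\label{lem:U}
Let $0<\eta\in\C$ and $y=m+\kappa(\eta-\lambda-\lambda\theta)$. If \eqref{eq:foc} holds, then
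\[
\ip{\eta-\lambda}{\nabla U(m)-\theta}\le K/\kappa .
\]
\end{lemma}

\begin{proof}
Put $d=1/(2\kappa\lambda)$, $p=p(x)$ and $s=p-\theta$. Then $f_m(x\pm e_i)/f_m(x)=e^{\pm p_i-d_i}$. From $e^t\ge1+t$,
\begin{align*}
\lambda_i(e^{p_i-d_i}-1)&\ge\eta_i(1+s_i-d_i)-\lambda_i,\\
\eta_i(e^{-p_i-d_i}-1)&\ge\lambda_i(1-s_i-d_i)-\eta_i=(x_i-y_i)/\kappa .
\end{align*}
Multiply the second line by $\phi_i(x)/\eta_i$, add the first, and sum over $i$. By Lemma~\ref{lem:mono}, the right side can only decrease when the factors $\phi_i(x)/\eta_i$ are replaced by $1$. Thus
\[
Qf_m(x)/f_m(x)\ge\ip{\eta-\lambda}{p(x)-\theta}-\ip{\eta+\lambda}{d}.
\]
Average against $\pi f_m$. The left side averages to $0$ by stationarity, because $f_m$ and the rates are bounded.
\end{proof}

\begin{proposition}\label{prop:low}
For all $\kappa\ge1$ and $x\in\Z_+^N$, we have $U(x)\le V(x)+K(\kappa+|x|/\kappa)$.
\end{proposition}

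\begin{proof}
\emph{First step: a comparison function.} Let $W(m)$ be the maximum of
\[
J(m,\eta)=\ip{m}{\theta}+\kappa D(\eta)-\frac\kappa2\sum_i\lambda_i\theta_i^2
\quad\text{over}\quad
\C_m=\{0<\eta\in\C:\ \kappa\lambda\theta\le m\}.
\]
The function $J(m,\cdot)$ is a sum of functions of one coordinate each. With $y$ as in Lemma~\ref{lem:U},
\[
\partial_{\eta_i}J=y_i/\eta_i,\qquad\partial^2_{\eta_i}J=(\kappa\lambda_i\theta_i-m_i)/\eta_i^2 .
\]
So it is strictly concave on the convex set $\C_m$, and it tends to $-\infty$ when some $\eta_i\to0$. There is therefore a unique maximizer $\eta(m)$. At this point $y\ge0$, since each coordinate can be decreased within $\C_m$. The maximizer is continuous in $m$: as $m'\to m$, the points $\eta(m)\wedge\lambda e^{m'/(\kappa\lambda)}$ of $\C_{m'}$ tend to $\eta(m)$, so every limit point of $\eta(m')$ is a maximizer for $m$.

The choice $\theta_i=\min(\alpha,m_i/(\kappa\lambda_i))$ gives $W(m)\ge\frac12\ip{m}{\theta}$. Hence $W$ is nonnegative and grows at least linearly at infinity. Also $W(x)\le V(x)+K\kappa$ for $x\ge0$, because $e^t-1-t-t^2/2$ is increasing and $\C$ is bounded.

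\emph{Second step: the maximum principle.} For $B,\epsilon>0$ let $\Psi(w)=(1+B/\kappa)w+\epsilon w^3$. By \eqref{eq:apriori}, the function $U-\Psi(W)$ attains its maximum over $\R^N$ at some point $m$. Put $\eta=\eta(m)$ and $\rho=\Psi'(W(m))\ge1+B/\kappa$.

Call a direction $\xi$ admissible if $\eta(m+t\xi)\in\C_m$ for all small $t>0$. For such a direction, $W(m+t\xi)\le W(m)+t\ip{\xi}{\theta}+o(t)$, and so the maximality of $m$ gives
\begin{equation}\label{eq:touch}
\ip{\xi}{\nabla U(m)-\rho\theta}\le0 .
\end{equation}
We claim that $\kappa\lambda_i\theta_i<m_i$ for every $i$. If $\theta_i\ge0$, this follows from \eqref{eq:apriori} and \eqref{eq:touch} with the admissible direction $-e_i$. If $\theta_i<0$, then $m_i-\kappa\lambda_i\theta_i=y_i+\kappa(\lambda_i-\eta_i)>0$.

By the claim, $\eta$ is a local maximum of $J(m,\cdot)$ over $\C$, so \eqref{eq:foc} holds. Moreover every direction is admissible, so $\nabla U(m)=\rho\theta$. Lemma~\ref{lem:U} now gives
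\[
\sum_i(\eta_i-\lambda_i)\log(\eta_i/\lambda_i)\le K/B,
\]
with $K$ independent of $B$ and $\epsilon$. Fix $B$ so large that this confines $\eta$ to a closed ball around $\lambda$ lying in the interior of $\C$. Then $y=0$, so $|m|\le K\kappa$, and $U(m)\le K\kappa$ by \eqref{eq:apriori}. Thus $U-\Psi(W)\le K\kappa$ everywhere. Letting $\epsilon\to0$ gives $U\le(1+B/\kappa)W+K\kappa$, and the first step completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

Let $n=|x|$ and $\kappa=\sqrt n/\log n$. We may assume that $n$ is large, since $\pi$ is positive everywhere.

Testing $\eta=(1-\frac1n)\phi(x)+\frac1n\lambda$ gives $V_\kappa(x)\ge V(x)-2-K\kappa\log n$. By Proposition~\ref{prop:up},
\[
\log\pi(x)\le-V(x)+K\sqrt n\log n .
\]
This already proves assertion (a).

For the converse, let $z,z'$ be neighbouring states of norm at most $2n$. The balance equation at $z'$ gives $\pi(z)q(z,z')\le K\pi(z')$, so $\pi(z)\le Kn\,\pi(z')$ by \eqref{eq:rates}. It follows that $\pi(z)\le(Kn)^{|z-x|}\pi(x)$ whenever $|z-x|\le n$. Also $f_x(z)\le e^{-|z-x|^2/(K\kappa)}$ for all states $z$. Splitting the sum that defines $U(x)$ at $|z-x|=n$, we obtain
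\[
e^{-U(x)}\le(2n+1)^Ne^{K\kappa\log^2n}\,\pi(x)+e^{-n^2/(K\kappa)} .
\]
Proposition~\ref{prop:low} gives $U(x)\le V(x)+K\sqrt n\log n\le Kn$. The last term is therefore at most half of the left side, and
\[
\log\pi(x)\ge-V(x)-K\sqrt n\log n .
\]
The theorem follows from \eqref{eq:mpf}. \qed

\section{Optimality of the exponent}\label{sec:sharp}

We build a network in which class~1 fills and empties many times while classes~2 and~3 drain. Each of these cycles increases a lower bound on $\pi^{PF}/\pi^{mPF}$ that comes from time reversal.

\subsection{Time reversal}

Let $h=\pi e^V$, which is a constant multiple of $\pi^{PF}/\pi^{mPF}$. For $z_i\ge1$ put
\[
\delta_i(z)=\log\phi_i(z)-P(z)+P(z-e_i).
\]
Give the jump $z-e_i\to z$ the weight $\delta_i(z)$, and the opposite jump the weight $-\delta_i(z)$.

\begin{lemma}\label{lem:rev}
Let $\tau$ be the hitting time of a nonempty set, and let $\Gamma$ be the total weight of the jumps of $X$ up to time $\tau$. Then $h(z)\ge\E_z[h(X(\tau))e^\Gamma]$.
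\end{lemma}

\begin{proof}
The reversed process \cite{Kel} has rates $q^*(z,z')=\pi(z')q(z',z)/\pi(z)$, and the same total jump rate as $X$ at each state. For a jump of weight $w$, we have $q^*(z,z')/q(z,z')=e^wh(z')/h(z)$. So $h(X(\tau))e^\Gamma/h(z)$ is the likelihood ratio of the two jump chains stopped at the set, and its mean is at most one.
\end{proof}

\subsection{The network}

We specify the network through its potential. The concavity condition below is suggested by the entropy splitting formula of \cite{CKLMS}.

\begin{lemma}\label{lem:real}
Let $P$ be continuous, convex and $1$-homogeneous on $\R_+^N$, and suppose that $P(x)-\sum_ix_i\log x_i$ is concave. Then $P$ is the PF potential of a compact convex set $\C$ that is closed under decreasing coordinates. Moreover $\log\phi_i(x)=\partial_iP(x)$ whenever $x_i>0$.
\end{lemma}

\begin{proof}
The convexity and concavity assumptions together imply that $P$ is differentiable at positive points, and that $\partial_iP$ exists wherever $x_i>0$. Put $\psi=e^{\nabla P}$ and
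\[
\C=\{\eta\ge0:\ \ip{x}{\eta/\psi(x)}\le|x|\text{ for all }x>0\}.
\]
For $x,x',z>0$, the two tangent inequalities and homogeneity give
\[
\ip{z}{\log\psi(x')}\le P(z)\le\ip{z}{\log\psi(x)+\log(z/x)}-|z|+|x| .
\]
Taking $z=x\psi(x')/\psi(x)$ yields $|z|\le|x|$, so $\psi(x')\in\C$. For $\eta\in\C$ and $x>0$, we have $\ip{x}{\log(\eta/\psi(x))}\le\ip{x}{\eta/\psi(x)-1}\le0$. The potential of $\C$ therefore equals $P$ at positive points. Being convex and lower semicontinuous, it is continuous along segments, so it equals $P$ on the boundary too. Finally, $\log\phi_i(x)$ is a subgradient of $P$ in the variable $x_i$.
\end{proof}

Choose disjoint open intervals in $[1,2]$ as follows: for each $j\ge2$, take $2^{-j}/w_j$ intervals of length $w_j=2^{-4^j}$. Fix a smooth nondecreasing function $\chi$ equal to $1$ on $(-\infty,\frac13]$ and to $2$ on $[\frac23,\infty)$. For each chosen interval $I=(s,s+w)$, set
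\[
\gamma_I(u)=\frac{(u-s)^2(s+w-u)^2}{w^2}\,1_I(u),\qquad\chi_I(u)=\chi\Big(\frac{u-s}{w}\Big).
\]
The function $\sqrt{\gamma_I}$ is $1$-Lipschitz and lies between $\frac12\operatorname{dist}(u,I^c)$ and $\operatorname{dist}(u,I^c)$. Also $|\gamma_I''|\le2$ on $I$. Let
\[
\ell(r,\gamma)=\big(r\log(r/\gamma)-r+\gamma\big)1_{\{r<\gamma\}},\qquad
G(u)=\tfrac12(u-1)_+^2-\tfrac12(u-2)_+^2 .
\]
With $r=x_1/x_3$, $u=x_2/x_3$ and $v=(2,5,2)$, define
\[
P(x)=\ip{x}{\log v}+\sigma x_3F(r,u),\qquad
F(r,u)=MG(u)+\sum_I\chi_I(u)\,\ell(r,\gamma_I(u)).
\]
The function $P$ extends continuously to $\R_+^3$. It is linear on each of the cones $\{u\le1\}$ and $\{u\ge2\}$. We write $g_I=x_3\gamma_I(u)$ and $g=\sum_Ig_I$. At most one $g_I$ is nonzero at any state, and one jump changes $g$ by at most $2w_2<10^{-4}$.

\begin{lemma}\label{lem:net}
For $M$ large and then $\sigma>0$ small, Lemma~\ref{lem:real} applies to $P$, and $\lambda=(1,1,1)$ is interior to $\C$. Moreover $|\phi_i(x)-v_i|\le0.01$ for $i=2,3$ when $x_i>0$. With $c=4^{-1/\sigma}$,
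\begin{equation}\label{eq:phi1}
\phi_1\le2,\qquad\phi_1(x)\ge\tfrac32\ \text{ if }x_1>g/2,\qquad\phi_1(x)\le\tfrac12\ \text{ if }x_1<cg .
\end{equation}
\end{lemma}

\begin{proof}
For $r>0$ the sum defining $F$ is locally finite and $\nabla F$ is locally Lipschitz. It therefore suffices to bound the Hessian almost everywhere. On $\{0<r<\gamma_I(u)\}$, dropping the index $I$,
\begin{gather*}
F_{rr}=\chi/r,\qquad F_{ru}=\chi'\log(r/\gamma)-\chi\gamma'/\gamma,\\
F_{uu}=M+\chi''\ell+(2\chi'\gamma'+\chi\gamma'')(1-r/\gamma)+\chi r(\gamma'/\gamma)^2 .
\end{gather*}
Here $\chi'=O(1/w)$, $\chi''=O(1/w^2)$, $0\le\ell\le\gamma\le w^2$, $|\gamma'|\le2\sqrt\gamma$ and $|\log(r/\gamma)|\le\sqrt{\gamma/r}$. So $F_{ru}=O(r^{-1/2})$ and $F_{uu}=M+O(1)$, uniformly in $I$. Off these regions the Hessian of $F$ is almost everywhere $\operatorname{diag}(0,M1_{[1,2]}(u))$. For $M$ large it thus lies between $0$ and $K\operatorname{diag}(1_{\{r\le1\}}/r,\,1_{\{u\le2\}})$, with $K$ independent of $\sigma$.

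The second derivative of $P$ in a direction $\xi$ is $\sigma/x_3$ times that of $F$ in the direction $(\xi_1-r\xi_3,\xi_2-u\xi_3)$. It therefore lies between $0$ and $K\sigma\sum_i\xi_i^2/x_i$, and Lemma~\ref{lem:real} applies once $K\sigma\le1$. At positive points with $u<1$ we have $\phi=v>\lambda$, so $\lambda$ is interior to $\C$.

The derivatives of $x_3F$ in $x_2$ and $x_3$ are $F_u$ and $F-rF_r-uF_u$. Both are bounded, which gives the claim on $\phi_2$ and $\phi_3$ for small $\sigma$. Finally, for $x_1>0$ we have $\phi_1=2(x_1/g_I)^{\sigma\chi_I(u)}$ if $x_1<g_I$ for some $I$, and $\phi_1=2$ otherwise. This gives \eqref{eq:phi1} when $\sigma\le1/5$.
\end{proof}

\subsection{Typical trajectories}

Fix such $M$ and $\sigma$, and start $X$ at $n(1,12,4)$. Let $L=(\log n)^{3/2}$, and let $\tau$ be the first time that $X_3\le3L$. From now on $u$, $g$ and $g_I$ are evaluated along $X$.

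\begin{lemma}\label{lem:path}
With probability tending to one as $n\to\infty$, the following hold on $[0,\tau]$.
\begin{enumerate}
\item[(i)] There are $O(n)$ jumps. Whenever $u\ge\frac12$, we have $n/2\le X_3\le5n$. At time $\tau$, we have $u<\frac12$ and $|X|=O(L)$.
\item[(ii)] Whenever $u\le2$, we have $cg-2L\le X_1\le g/2+2L$.
\item[(iii)] For every interval $S\subset[\frac12,\frac52]$ of length $|S|$, at most $K(n|S|+L)$ jumps start or end with $u\in S$. Each of them changes $u$ by $O(1/n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The total jump rate is at most $12.02$. Let $Y$ be the martingale obtained by compensating a coordinate of $X$, or the number of jumps. Then $\exp(aY(t)-13a^2t)$ is a supermartingale for $|a|\le1$. Taking $a=\pm1/1300$, the maximal inequality gives, for each $s$,
\[
\mathbb P\big(|Y(t)-Y(s)|>0.01(t-s)+L/3\text{ for some }t\ge s\big)\le2e^{-L/3900}.
\]
Take a union bound over the integers $s\le5n$. With probability tending to one, for all real $0\le s\le t\le5n$, there are at most $13(t-s)+L$ jumps in $(s,t]$, and
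\[
\Big|X_i(t)-X_i(s)-\int_s^t\big(1-\phi_i(X(t'))\big)\,dt'\Big|\le0.01(t-s)+L\qquad(i=1,2,3).
\]
We work on this event. While they are positive, $X_2$ and $X_3$ fall at speeds $4\pm0.02$ and $1\pm0.02$, up to an additive error $L$.

So $X_2$ hits $0$ at a time $T\le3.1n$, and $n/2\le X_3\le5n$ on $[0,T]$. Also $T<\tau\le5n$. On $[T,\tau]$ we have $X_2\le L+1$, and hence $u<\frac12$.

On $[0,1.5n]$ we have $X_2-2X_3\ge4n-2.06t-3L>0$, so $u>2$ and $g=0$. Hence $X_1$ hits $0$ during this period. After that time, \eqref{eq:phi1} shows that $X_1-g/2$ and $cg-X_1$ fall at speed at least $0.4$ while they are positive, up to an additive error $1.1L$. Each such excursion starts at height at most $1$. This proves (ii) and completes (i).

For (iii), suppose that $u(s),u(t)\in S$ with $s<t$. Then $t<T$, and
\[
-5n|S|\le X_3(t)\big(u(t)-u(s)\big)=X_2(t)-X_2(s)-u(s)\big(X_3(t)-X_3(s)\big)\le-(t-s)+4L .
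\]
All visits to $S$ thus lie in a time interval of length $5n|S|+4L$, which bounds the number of jumps. The last assertion follows from (i).
\end{proof}

\subsection{Proof of Theorem~\ref{th:sharp}}

Take $n=2^{3^j}/w_j^2$ with $j\to\infty$. We bound $\Gamma$ from below on the event of Lemma~\ref{lem:path}.

\emph{First step: summation by parts.} A jump of class $i\in\{2,3\}$ has weight zero unless its segment meets $\{1\le u\le2\}$. In that case $z_i\ge n/3$ at both ends, by (i). The convexity and concavity conditions of Lemma~\ref{lem:real} give $0\le\delta_i(z)\le1/(z_i-1)$. These jumps therefore have total weight $O(1)$.

For class~1, direct summation gives
\[
\sum_{k=1}^{x_1}\delta_1(k,x_2,x_3)=\sum_IA_I(x),\qquad A_I=\sigma\chi_I(u)\,b_I,\qquad b_I=b(x_1\wedge g_I),
\]
where $b(s)=s+\sum_{1\le k\le s}\log(k/s)$. The function $b$ is continuous, with $b'(s)=1-\lfloor s\rfloor/s$ off the integers. From this and Stirling's formula,
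\[
0\le b(s)\le s,\qquad|b(s)-b(t)|\le2|\sqrt s-\sqrt t|,\qquad b(s)=\tfrac12\log s+O(1)\quad(s\ge1).
\]
The weight of a class~1 jump is the corresponding increment of $\sum_IA_I$, and this function vanishes at times $0$ and $\tau$. Write $\sum'$ for the sum over the jumps of classes~2 and~3, and $\Delta$ for the increment at a jump. Then
\begin{equation}\label{eq:parts}
\Gamma=-\sum_I{\sum}'\Delta A_I+O(1).
\end{equation}
If $I$ has length at most $w_{j+1}=w_j^4$, then $A_I\le Knw_j^8\le K/n$. At most one $A_I$ is nonzero at each state, so all these intervals together contribute $O(1)$.

\emph{Second step: the gain from one cycle.} Let $I$ have length $w\ge w_j$. Then $nw^2\ge2^{3^j}\gg L$ and $nw\ge\sqrt n\gg L$. Write $\Delta A_I=\sigma(\chi_I\Delta b_I+b_I\Delta\chi_I)$, with $\chi_I$ evaluated after the jump and $b_I$ before it.

If $\Delta b_I\ne0$, then $0<g_I\le X_1+1$ at one end of the jump. By (ii), $g_I\le5L$ there, so $u$ is within $O(\sqrt{L/n})$ of an endpoint of $I$. By (iii) there are $O(\sqrt{nL})$ such jumps. Each satisfies $|\Delta b_I|\le2|\Delta\sqrt{g_I}|=O(n^{-1/2})$. Hence $\sum'\chi_I\Delta b_I=O(\sqrt L)$.

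If $\Delta\chi_I\ne0$, then $u$ is within $O(1/n)$ of the middle third of $I$. By (i) and (ii), both $g_I$ and $X_1$ are then of order $nw^2$, so $b_I=\frac12\log(nw^2)+O(1)$. By (iii) there are $O(nw)$ such jumps, each with $|\Delta\chi_I|=O(1/(nw))$, so $\sum'|\Delta\chi_I|=O(1)$. Moreover $\sum'\Delta\chi_I=-1$, because $u$ starts to the right of $I$ and ends to its left. Altogether, uniformly in $I$,
\[
-{\sum}'\Delta A_I=\frac\sigma2\log(nw^2)+O(\sqrt L).
\]
For large $j$ this is at least $1$, since $\log(nw^2)\ge3^j\log2$ while $\sqrt L=O(4^{3j/4})=o(3^j)$.

\emph{Third step: counting the cycles.} There are $2^{4^j-j}$ intervals of length $w_j$, so \eqref{eq:parts} gives $\Gamma\ge2^{4^j-j}-O(1)$. By (i) and Theorem~\ref{th:main}, $\log h(X(\tau))\ge-O(L)$. The event we are working on has probability at least $\frac12$ for large $j$. Since $n=2^{2\cdot4^j+3^j}$, Lemma~\ref{lem:rev} yields
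\[
\log h\big(n(1,12,4)\big)\ge2^{4^j-j}-O(L)=n^{1/2-o(1)} .
\]
This proves the theorem. \qed

\begin{remark}
The argument of \cite{JL} works with the sets $\{z\ge nx\}$ rather than with single states. Assertion (b) fails for these sets as well. Indeed $\phi(x)>\lambda$ at $x=(1,12,4)$, so the convexity of $V$ gives $\pi^{mPF}(\{z\ge nx\})\le K\pi^{mPF}(nx)$. That argument estimates the likelihood ratio only after the last entrance into $\{z\ge nx\}$. In our example the discrepancy accumulates outside this set.
\end{remark}

\section{Conclusion}

For a Markovian network with a compact convex capacity set and an interior load, one monotonicity inequality and two test functions give $\log\pi^{PF}(x)=-V(x)+O(\sqrt{|x|}\log|x|)$. Within this class of networks the exponent $1/2$ cannot be lowered, even in interior directions. The example has a curved capacity set, so it leaves open the best error term for polyhedral networks. We also do not know whether the logarithm in Theorem~\ref{th:main} can be removed.

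\end{document}
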